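# The Minimax Rate for the Shared Link in a Single-index Varying Coefficient Model for Functional Responses

Claude

*Autonomous unpublished manuscript*

## Summary

In the single-index varying coefficient model, one link function serves all grid points while the index direction moves. We determine how much this movement helps in estimating the link, for every coefficient function and every grid. The link has Hölder smoothness $\alpha\ge2$. The covariates have fixed dimension and a density that is bounded below near the origin and decays polynomially. The errors are Gaussian and independent of the covariates, with bounded variances and arbitrary correlation.

The minimax mean squared error at an interior point has order $\inf_J\{2^{-2\alpha J}+1/(n\kappa_J)\}$, where $\kappa_J$ is a capacity of the set of directions built from Rényi entropy of order $1/2$. One estimator attains this rate without knowing the error covariance or the covariate density. It need not know the directions either, if the grid has polynomial size and root-$n$ preliminary estimates are available.

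For dense grids we obtain a necessary and sufficient condition for root-$n$ estimation. With at least three covariates, two sets of directions with comparable covering numbers can give the different rates $1/n$ and $(\log n)/n$. For some sets the link is root-$n$ estimable although no local smoother with a shrinking window achieves that rate.

**Keywords:** Functional response; Link function; Minimax rate; Rényi entropy; Single index; Varying coefficient

## 1. Introduction

In the single-index model
$$Y=g(X^T\beta)+\varepsilon,\tag{1}$$
a link with $\alpha$ derivatives has minimax mean squared error of order $n^{-2\alpha/(2\alpha+1)}$, even when $\beta$ is known (Stone, 1980). Motivated by diffusion imaging, Luo, Zhu and Zhu (2016) introduced the single-index varying coefficient (SIVC) model
$$Y(s)=g(X^T\beta(s))+\varepsilon(s),\qquad E\{\varepsilon(s)\mid X\}=0,\qquad|\beta(s)|=1.\tag{2}$$
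In contrast to the model of Jiang and Wang (2011), the direction depends on $s$ and the link does not. Each subject therefore samples $g$ at many arguments. However, a single covariate vector generates all these arguments, and the errors may be strongly correlated.

Theorem 2(ii) of Luo et al. states a root-$n$ limit for a pooled local linear estimator of $g$, under conditions in a supplement that we do not examine. Some condition on $\beta(\cdot)$ is necessary, because (2) reduces to (1) when the direction is constant and the error is a random intercept. This paper asks which property of $\beta(\cdot)$ determines how well $g$ can be estimated.

Parametric rates for nonparametric targets are known in several related settings. They arise for mean functions of densely observed curves (Li and Hsing, 2010; Cai and Yuan, 2011) and for links in dense longitudinal models with time-varying covariates (Chen et al., 2015). In continuous time they arise from irregular sample paths (Castellana and Leadbetter, 1986; Bosq, 1997), while differentiable paths cost the kernel density estimator a logarithm (Sköld and Hössjer, 1999). Shimizu (2024) treats kernel regression with growing clusters whose regressors have joint densities. Cai, Chakraborty and Kpotufe (2026) study independent tasks with a common link, but their target is the span of the directions. We know of no earlier result giving the minimax rate for the link as a function of the directions.

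We make three contributions, under the conditions of Section 2.1.

**(i)** We prove upper and lower bounds that agree up to constants for every finite set of directions. No smoothness or dimension is assumed for $\beta(\cdot)$, and no logarithm is lost.

**(ii)** We characterize root-$n$ estimability from dense grids. It holds exactly when the directions carry a probability measure whose Rényi entropy of order $1/2$ at each scale $h$ is at least $\log(1/h)-O(1)$.

**(iii)** We show that covering numbers do not determine the rate. We also show that local smoothing can fail where root-$n$ estimation is possible, and that the answer changes if the error covariance may depend on $X$.

Section 2 describes the model and the estimator. Section 3 states the theorems, Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methods

### 2.1 Model and Assumptions

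Write $\beta_m=\beta(s_m)$ for the unit vectors at the grid points, and fix $p\ge2$. For $n\ge4$ independent subjects we observe $X_i\in\mathbb R^p$ and
$$Y_{im}=g(X_i^T\beta_m)+e_{im},\qquad m=1,\ldots,M.\tag{3}$$
This is model (3) of Luo et al., with $e_{im}$ the sum of the individual curve variation and the measurement error. The target is $g(u)$ for a given $u\in[-1/2,1/2]$.

For $\alpha=k+\gamma$ with $k$ an integer and $0<\gamma\le1$, let $\|g\|_\alpha$ be the sum of the supremum norms of $g,\ldots,g^{(k)}$ and the $\gamma$-Hölder seminorm of $g^{(k)}$. We assume the following.

**(C1)** $X$ has a density $f$ with $f(x)\ge c_0>0$ for $|x|\le2$ and $f(x)\le C_0(1+|x|)^{-3p-1}$ for all $x$.

**(C2)** $e_i\sim N(0,\Sigma)$ is independent of $X_i$. The matrix $\Sigma$ belongs to the class $\mathcal V$ of covariance matrices with diagonal entries at most one.

**(C3)** $g\in\mathcal G=\{g:\|g\|_\alpha\le L\}$, where $\alpha\ge2$.

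The next condition is needed only when the directions are unknown.

**(C4)** $M\le n^\tau$. From $n'=\lfloor n/4\rfloor$ subjects one can compute unit vectors $\check\beta_m$ with $\max_mE|\check\beta_m-\beta_m|^q\le C_1n^{-q/2}$, where $q=24(\tau+1)$.

The moment bound in (C4) concerns model (1) at a single grid point. It holds, for example, if $g'\ge c>0$ on $[-2,2]$ and $f$ is either spherically symmetric or known. In these two cases take $\omega(x)=1(|x|\le2)$ or $\omega(x)=1(|x|\le2)/f(x)$, respectively. Then $\omega f$ is spherically symmetric, so $E\{\omega(X)XY_m\}$ is a multiple of $\beta_m$, with a positive factor bounded away from zero. The normalized sample mean satisfies the moment bound by Rosenthal's inequality. This is the device of Brillinger (1983).

Constants $c$ and $C$, and those implicit in $\asymp$, depend only on $p$ and the constants in the assumptions. They do not depend on $n$, $M$, $\Sigma$ or the directions.

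### 2.2 Estimation Procedure

Divide the subjects into four parts of size $n'$. All minimizers below are chosen measurably.

**Step I. Estimating the directions.** Compute the estimator in (C4) from part 1 and from part 2, giving $\bar\beta_m$ and $\hat\beta_m$. If the directions are known, set $\bar\beta_m=\hat\beta_m=\beta_m$.

**Step II. A pilot link.** Cut $[-1,1]$ into $\lceil n^{1/5}\rceil$ equal bins. Assign each subject of part 3 with $|X_i|\le2$ to the bin containing $X_i^T\bar\beta_1$, if there is one. Choose $\tilde g\in\mathcal G$ to minimize the largest absolute average of $Y_{i1}-\tilde g(X_i^T\bar\beta_1)$ over the nonempty bins.

**Step III. Combining the grid points.** Let $\mathcal F$ consist of the functions $\varphi$ on $[-1,1]$ with $\|\varphi\|_\alpha\le2L$ and $\max(\|\varphi\|_\infty,\|\varphi'\|_\infty)\le n^{-1/6}$. Consider arrays $a=(a_{im})$ indexed by the subjects of part 4, with $a_{im}=0$ when $|X_i|>1$. Write $a_i$ for the $i$th row and $\|a\|_1=\sum|a_{im}|$. Let $\hat a$ minimize the convex function $\Psi=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where
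$$\Psi_1=\max_{\Sigma\in\mathcal V}\sum_ia_i^T\Sigma a_i,\qquad\Psi_2=\sup_{\varphi\in\mathcal F}\Big|\sum_{i,m}a_{im}\varphi(X_i^T\bar\beta_m)-\varphi(u)\Big|^2,$$
$$\Psi_3=\frac1n\Big(\sum_m\Big|\sum_ia_{im}\tilde g'(X_i^T\bar\beta_m)X_i\Big|\Big)^2,\qquad\Psi_4=n^{-5/4}\|a\|_1^2.$$
The estimator is
$$\hat g(u)=\tilde g(u)+\sum_{i,m}\hat a_{im}\{Y_{im}-\tilde g(X_i^T\hat\beta_m)\},\tag{4}$$
truncated to $[-L,L]$.

The first two terms of $\Psi$ control variance and bias. The last two control the first- and second-order effects of estimating the directions. Choosing weights by minimizing a worst-case error follows Donoho (1994), and applying them to pilot residuals follows Hirshberg and Wager (2021). The new work lies in finding how small $\Psi$ can be.

## 3. Theoretical Results

### 3.1 Optimal Weights across Grid Points

Let $\mathcal D_j$ be the family of half-open dyadic cubes of side $2^{-j}$ in $\mathbb R^p$. Let $B$ be a nonempty compact subset of the unit sphere and $\nu$ a probability measure on $B$. Define
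$$S_j(\nu)=\sum_{Q\in\mathcal D_j}\nu(Q)^{1/2},\qquad\kappa_J(B)=\max_\nu\min_{0\le j\le J}2^{-j}S_j(\nu)^2,\tag{5}$$
$$r_n(B)=\inf_{J\ge0}\Big\{2^{-2\alpha J}+\frac1{n\kappa_J(B)}\Big\}.$$
The quantity $2\log S_j(\nu)$ is the Rényi entropy of order $1/2$ of $\nu$ at scale $2^{-j}$. The capacity $\kappa_J$ depends only on which cubes of $\mathcal D_J$ meet $B$, and computing it is a finite concave maximization.

The following informal argument explains the square root. A feature of $g$ of width $2^{-j}$ is seen in each cube by a fraction $2^{-j}$ of the subjects. If cube $Q$ receives error variance $\lambda_Q$, the information per subject is about $2^{-j}\sum_Q\lambda_Q^{-1}$. Under the budget $\sum_Q\nu(Q)\lambda_Q\le1$, its least value is $2^{-j}S_j(\nu)^2$. One budget must serve all scales, which leads to the minimum over $j$.

Let $N_j$ be the number of cubes of $\mathcal D_j$ that meet $B$.

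**Proposition 1.** *For every $B$ and $J$ the following hold.*

*i.* $\ \max_{j\le J}2^j/N_j\le1/\kappa_J\le\sum_{j\le J}2^j/N_j$.

*ii. If some $\nu$ satisfies $\nu(Q)\le2^{-j}/c$ for all $Q\in\mathcal D_j$ and $j\le J$, then $\kappa_J\ge c$.*

The bounds in (i) resemble those of Sudakov and Dudley for Gaussian processes, whose gap is also closed by optimizing over a measure (Talagrand, 1987). Section 4 shows that neither bound in (i) is sharp in general.

### 3.2 Minimax Rate

**Theorem 1.** *Let $B=\{\beta_1,\ldots,\beta_M\}$ and assume (C1) and (C2).*

*i. For every $g_0$, every $\rho>0$ and every estimator $T$, even one that knows $f$ and the directions,*
$$\sup_{\|g-g_0\|_\alpha\le\rho,\ \Sigma\in\mathcal V}E\{T-g(u)\}^2\ge c_\rho\,r_n(B).$$

*ii. Assume also (C3). If the directions are known, or if (C4) holds, then the estimator (4) satisfies*
$$E\{\hat g(u)-g(u)\}^2\le C\,r_n(B).$$

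Theorem 1 has three implications. First, the rate is sharp for each individual configuration of directions. Second, under (C4) it costs only a constant factor not to know that configuration. Since (i) holds on every small ball, it also applies within the increasing links for which we verified (C4). Third, requiring a measurement error does not change the rate, since the least favorable $\Sigma$ can be replaced by $(\Sigma+I)/2$.

### 3.3 Root-$n$ Estimation

Now let $B$ be any compact set of directions, such as the range of $\beta(\cdot)$. Let $R_n(B)$ be the infimum, over finite grids of known directions in $B$, of the minimax risk over $\mathcal G\times\mathcal V$.

**Theorem 2.** *Under (C1)–(C3), $R_n(B)\asymp r_n(B)$, and a grid of size polynomial in $n$ attains this order. Moreover, $R_n(B)=O(1/n)$ if and only if $B$ carries a probability measure $\nu$ with*
$$\inf_{j\ge0}\ 2^{-j/2}\sum_{Q\in\mathcal D_j}\nu(Q)^{1/2}>0.\tag{6}$$
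*Otherwise $nR_n(B)\to\infty$. Condition (6) holds if $B$ has positive one-dimensional Hausdorff measure, and also if $\sum_j2^j/N_j<\infty$.*

In particular, (6) holds for the range of every continuous nonconstant $\beta(\cdot)$ on $[0,1]$. It can also hold for a countable set. In that case almost no subject has an index equal to $u$, and the next theorem applies.

**Theorem 3.** *Assume (C1) and (C3), and suppose that $P(X^Tb=u\text{ for some }b\in B)=0$. Take any sequence of finite grids of known directions in $B$.*

*i. Let $T=\sum a_{im}Y_{im}$, with weights that depend only on the covariates. Suppose that, with probability tending to one, the weights sum to one and vanish whenever $|X_i^T\beta_m-u|>h_n$, where $h_n\to0$. If the error is a standard normal random intercept, then $\sqrt n\,|T-g(u)|\to\infty$ in probability.*

*ii. If (C2) is weakened to $e_i\mid X_i\sim N(0,\Sigma(X_i))$ with $\Sigma(x)\in\mathcal V$, then $n$ times the minimax risk tends to infinity.*

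Part (i) covers the pooled local linear estimator with a compactly supported kernel. Wang (2003) showed that observations outside the smoothing window can lower the asymptotic variance in clustered data. Here they improve the rate. Part (ii) shows that the general model (2) and its independent-error version (3) can have different minimax rates.

## 4. Examples

### 4.1 Smooth Coefficient Functions

**Corollary 1.** *Let the $M\ge2$ grid points be equally spaced on $[0,1]$. Suppose the range of $\beta(\cdot)$ has diameter $\ell$, and that $\beta(\cdot)$ has Lipschitz constant at most $C_2\ell$. Then the rate in Theorem 1 is*
$$r_n\asymp\min\Big\{n^{-2\alpha/(2\alpha+1)},\frac1{n\ell}\Big\}+(nM)^{-2\alpha/(2\alpha+1)}.$$

Movement of the direction begins to help when $\ell$ exceeds $n^{-1/(2\alpha+1)}$. The rate is parametric exactly when $\ell$ is bounded below and $M$ is at least of order $n^{1/(2\alpha)}$. The latter threshold is the one found by Cai and Yuan (2011) for mean functions.

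### 4.2 Coefficient Functions with Jumps

Let $p\ge3$. For $\gamma\in\{0,2\}$ and $i\ge1$, put
$$A_i=2^{-i}\mathbb Z^2\cap[0,i^{\gamma/2}2^{-i/2}]^2.$$
Let $B^{(\gamma)}$ be the image of $\bigcup_iA_i$ under a fixed bi-Lipschitz map from $[0,2]^2$ into the sphere. Both sets are compact and countable, so each is the range of a coefficient function with countably many constant pieces.

**Corollary 2.** *Assume (C1)–(C3). The constants here may depend on the set.*

*i. If $N_j\asymp2^{jd}$ with $0\le d<1$, then $R_n(B)\asymp n^{-2\alpha/(2\alpha+1-d)}$.*

*ii. A smooth arc and $B^{(0)}$ both have $N_j\asymp2^j$. The arc has $R_n\asymp1/n$, whereas $R_n(B^{(0)})\asymp(\log n)/n$.*

*iii. $R_n(B^{(2)})\asymp1/n$, although both conclusions of Theorem 3 hold for $B^{(2)}$.*

## 5. Conclusion

We have shown that the capacity (5) determines how well the shared link can be estimated when the error correlation is unrestricted. For Lipschitz coefficient functions as in Corollary 1, it reduces to a formula in the diameter and the grid size. In general it is determined by neither covering numbers nor Hausdorff measure.

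Several questions remain. Our rates are worst-case over $\mathcal V$, and narrower covariance classes may allow faster ones. The upper bound uses known $\alpha\ge2$ and $L$, and we have not studied its computation or finite-sample performance. Finally, Theorem 3(ii) gives only a lower bound when the covariance depends on $X$.

## Appendix

### A. Preliminaries and Proof of Proposition 1

Subadditivity of the square root gives $1\le S_j\le S_{j+1}$. Cauchy–Schwarz gives $S_j^2\le N_j$, and $N_0\le3^p$. Hence
$$2^{-J}\le\kappa_J\le3^p,\qquad\kappa_J/2\le\kappa_{J+1}\le\kappa_J.$$
Let $J_n$ be the least $J$ with $2^{-2\alpha J}\le1/(n\kappa_J)$. The two sides are monotone in opposite directions and change by bounded factors at each step. Therefore
$$r_n\asymp2^{-2\alpha J_n}\asymp\frac1{n\kappa_{J_n}}\ge\frac cn,\qquad2^{J_n}\le Cn^{1/(2\alpha)}\le Cn^{1/4}.\tag{7}$$

The first inequality in Proposition 1(i) follows from $S_j^2\le N_j$. For the second, let $\nu^{(j)}$ be uniform on one point of $B$ from each occupied cube of $\mathcal D_j$. Take $\nu=\sum_{j\le J}\theta_j\nu^{(j)}$ with $\theta_j\propto2^j/N_j$. Then
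$$2^{-j}S_j(\nu)^2\ge2^{-j}\theta_jN_j=\Big(\sum_{l\le J}2^l/N_l\Big)^{-1}.$$
Part (ii) follows from $S_j(\nu)\ge\{\max_{Q\in\mathcal D_j}\nu(Q)\}^{-1/2}$. ∎

### B. Proof of Theorem 1(i)

Put $J=J_n$.

*Allocating the variance.* Each $S_j$ is concave in $\nu$. By the minimax theorem there is a probability vector $(t_0,\ldots,t_J)$ such that
$$\Phi(\nu)=\sum_{j\le J}\sum_{Q\in\mathcal D_j}c_Q\nu(Q)^{1/2},\qquad c_Q=t_j2^{-j/2},$$
has maximum $\kappa_J^{1/2}$. Let $\nu$ be a maximizer. From now on, consider only cubes that meet $B$ and have $c_Q>0$.

Each such cube has $\nu(Q)>0$. Otherwise, moving mass $\epsilon$ into it would gain order $\epsilon^{1/2}$ and lose order $\epsilon$. Differentiating $\Phi$ toward the point mass at $\beta_m$ then gives $\sum_{Q\ni\beta_m}c_Q\nu(Q)^{-1/2}\le\kappa_J^{1/2}$. Thus $\lambda_Q=c_Q\{\kappa_J\nu(Q)\}^{-1/2}$ satisfies
$$\sum_{Q\ni\beta_m}\lambda_Q\le1\quad\text{for all }m,\qquad\sum_Qc_Q^2/\lambda_Q=\kappa_J.\tag{8}$$

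*The errors.* Define a Gaussian field on $[-2,2]^p$ by
$$G(y)=c\sum_{\xi\in\mathbb Z^p}(1+|\xi|)^{-p}\{\zeta_\xi\cos(\pi\xi^Ty/2)+\zeta'_\xi\sin(\pi\xi^Ty/2)\},$$
where the $\zeta_\xi,\zeta'_\xi$ are independent standard normals and $c$ makes the variance one. Let $H$ be smooth with compact support in $(-2,2)^p$. By Parseval's identity, adding $H$ to $G$ amounts to shifting these normal variables by a vector of squared length at most $C\|H\|_{C^p}^2$.

Choose $b_Q\in B\cap Q$ and independent copies $G_Q$ of $G$. Set
$$e_m=\sum_{j\le J}\ \sum_{Q\in\mathcal D_j:\ \beta_m\in Q}\lambda_Q^{1/2}G_Q\big(2^j(\beta_m-b_Q)\big).$$
By (8), the covariance of $e$ lies in $\mathcal V$.

*The two links.* Take a smooth $\phi$ supported in $[-1,1]$ with $0\le\phi\le\phi(0)=1$, and put
$$\psi(z)=\sum_{j\le J}t_j\phi(2^j(z-u)).$$
Then $\psi(u)=1$ and $\|\psi\|_\alpha\le C2^{\alpha J}$. We compare $g_0$ with $g_0+\theta\psi$.

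Let $\chi_0$ be smooth, compactly supported in $(-2,2)^p$, and equal to one on $[-1,1]^p$. For $Q\in\mathcal D_j$ define
$$H_{Q,x}(y)=\chi_0(y)\,\phi\big(2^j(x^Tb_Q-u)+x^Ty\big).$$
Given $X=x$, adding $\theta t_j\lambda_Q^{-1/2}H_{Q,x}$ to each $G_Q$ adds exactly $\theta\psi(x^T\beta_m)$ to $Y_m$.

We have $\|H_{Q,x}\|_{C^p}\le C(1+|x|)^p$, and $H_{Q,x}=0$ unless $|x^Tb_Q-u|\le C2^{-j}(1+|x|)$. Within the shell $2^l\le1+|x|<2^{l+1}$, this region has volume at most $C2^{lp-j}$. Summing over shells and using (C1) gives $E\|H_{Q,X}\|_{C^p}^2\le C2^{-j}$.

By the data-processing inequality and (8), the Kullback–Leibler divergence between the two sample laws is at most
$$Cn\theta^2\sum_Qc_Q^2/\lambda_Q=Cn\theta^2\kappa_J.$$
Take $\theta$ to be a small multiple of $r_n^{1/2}$. By (7), the divergence is at most one and $\|\theta\psi\|_\alpha\le\rho$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives risk at least $c\theta^2$. ∎

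### C. Construction of the Weights

Let $f_0(x)\propto(1-|x|^2)_+^{(p+2)/2}$. This is the density of the first $p$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2p+4}$. Write $E_0$ for expectation under $f_0$.

**Lemma 1.** *Let $B=\{\beta_1,\ldots,\beta_M\}$ and $K=2^J$. There are a probability vector $\nu$ and functions $w=(w_1,\ldots,w_M)^T$ on the unit ball with the following properties.*

*(a) For every $\varphi$ on $[-1,1]$, $\ \big|\sum_mE_0\{w_m(X)\varphi(X^T\beta_m)\}-\varphi(u)\big|\le CK^{-\alpha}\|\varphi\|_\alpha$.*

*(b) For every $v\in\mathbb R^M$, $\ E_0\{w(X)^Tv\}^2\le C\kappa_J^{-1}\sum_m\nu_mv_m^2$.*

*(c) $\sum_m(E_0w_m^2)^{1/2}\le CK^{1/2}$ and $\sum_m\|f_0w_m\|_\infty\le CK$.*

*(d) If each $\phi_m$ is bounded by one and 1-Lipschitz on the ball, then $\sum_m|E_0(w_m\phi_m)|\le C$.*

*Proof.* We use orthogonal ridge polynomials, as in Logan and Shepp (1975) and Petrushev (1998). Let $P_k$ be the Gegenbauer polynomial with parameter $p+1$, normalized by $P_k(1)=1$. Let $d_k\le C(k+1)^{2p+2}$ be the dimension of the spherical harmonics of degree $k$ in $\mathbb R^{2p+4}$, and put $Z_k=d_k^{1/2}P_k$. We need three classical facts.

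First, for unit vectors $b$ and $b'$, the Funk–Hecke formula (Dai and Xu, 2013, Chapter 1) gives
$$E_0\{Z_k(X^Tb)\varphi(X^Tb')\}=\varphi_kP_k(b^Tb'),\tag{9}$$
where $\varphi_k$ is the coefficient of $\varphi$ in the orthonormal system $(Z_k)$. Also, $Z_k(x^Tb)$ is orthogonal under $f_0$ to every polynomial in $x$ of degree below $k$.

Second, $|P_k|\le1$, and by Szegő (1975, equation (7.33.6)),
$$|P_k(\cos\vartheta)|\le C\{1+(k+1)\sin\vartheta\}^{-p-1},\qquad0\le\vartheta\le\pi.\tag{10}$$
Hence $|Z_k(z)|\le C(1-z^2)^{-(p+1)/2}$. In particular, $|Z_k(u)|\le C$ and $f_0(x)|Z_k(x^Tb)|\le C$.

Third, fix a smooth $\chi$ with $0\le\chi\le1$ that equals one on $[0,1]$ and zero on $[2,\infty)$. The operators $T_K\varphi=\sum_k\chi(k/K)\varphi_kZ_k$ are uniformly bounded in supremum norm (Dai and Xu, 2013, Section 2.6). They reproduce polynomials of degree $K$, so Jackson's theorem gives
$$\|T_K\varphi-\varphi\|_\infty\le CK^{-\alpha}\|\varphi\|_\alpha.\tag{11}$$

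*Matching degrees to scales.* Let $\nu$ attain $\kappa_J$. Regard it as a vector indexed by $m$, and write $S_j=S_j(\nu)$. Use only cubes with $\nu(Q)>0$, and choose $b_Q\in B\cap Q$.

For $k<2K$, let $j(k)$ be the least $j$ with $2^j\ge\pi\sqrt p\,(k+1)$. Then $2^{j(k)}\asymp k+1$ and $j(k)\le J+C$. Since $S_j$ is nondecreasing, every level in use satisfies
$$2^{-j}S_j^2\ge c\kappa_J.\tag{12}$$

Let $j=j(k)$. Bernstein's inequality gives $P_k(\cos\vartheta)\ge1-k\vartheta$, so $P_k(b_Q^Tb)\ge1/2$ for unit vectors $b\in Q\in\mathcal D_j$. For any unit $b$, sum (10) over the lattice of cubes around $b$ and $-b$. This gives a constant $\Lambda\ge1$, depending only on $p$, with
$$\sum_{Q\in\mathcal D_j}|P_k(b_Q^Tb)|\le\Lambda.\tag{13}$$

*Contrasts between scales.* Let $l(j)$ be the largest $l\ge0$ with $S_l\le S_j/(4\Lambda)$, and put $l(j)=-1$ if there is none. Note that $l(j)<j$.

Let $\nu_Q\in\mathbb R^M$ be $\nu$ conditioned on $Q$. For $Q\in\mathcal D_j$, let $Q^*$ be its ancestor in $\mathcal D_{l(j)}$ and put $\mu_Q=\nu_Q-\nu_{Q^*}$. If $l(j)=-1$, put $\mu_Q=\nu_Q$. With $j=j(k)$, define
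$$D_k=\sum_{Q\in\mathcal D_j}\nu(Q)^{1/2}\sum_m\mu_Q(m)P_k(b_Q^T\beta_m).$$
The terms from $\nu_Q$ contribute at least $S_j/2$. Group the terms from $\nu_{Q^*}$ by ancestor, and use $\nu(Q)\le\nu(Q^*)$ and (13). Their absolute sum is at most $\Lambda S_{l(j)}\le S_j/4$. Hence $D_k\ge S_j/4$, and we may set
$$w^{[k]}(x)=D_k^{-1}\sum_{Q\in\mathcal D_{j(k)}}\nu(Q)^{1/2}Z_k(x^Tb_Q)\,\mu_Q,\qquad w=\sum_{k<2K}\chi(k/K)Z_k(u)\,w^{[k]}.$$

*Part (a).* By (9), $\sum_mE_0\{w_m^{[k]}(X)\varphi(X^T\beta_m)\}=\varphi_k$. Now apply (11).

*Part (b).* Let $\mathbb E_j$ denote conditional expectation in $L^2(\nu)$ given the cube of level $j$. Put $\mathbb E_{-1}=0$ and $\Delta_t=\mathbb E_t-\mathbb E_{t-1}$. Then $\mu_Q^Tv$ is the value of $(\mathbb E_j-\mathbb E_{l(j)})v$ on $Q$.

By (9), the functions $Z_k(X^Tb_Q)$ have Gram matrix $(P_k(b_Q^Tb_{Q'}))$. By (13), its norm is at most $\Lambda$. Since martingale differences are orthogonal,
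$$E_0\{w^{[k]}(X)^Tv\}^2\le16\Lambda\,S_j^{-2}\sum_{l(j)<t\le j}\|\Delta_tv\|_\nu^2.$$
Different degrees are orthogonal, and at most $2^j$ degrees have $j(k)=j$. Therefore
$$E_0\{w(X)^Tv\}^2\le C\sum_{t\ge0}\|\Delta_tv\|_\nu^2\sum_{j:\ l(j)<t\le j}\frac{2^j}{S_j^2},$$
where $j$ ranges over the levels in use.

Fix $t$, and let $j^*$ be the largest index in the inner sum. Since $t>l(j^*)$, every $j$ in that sum has $S_j\ge S_t>S_{j^*}/(4\Lambda)$. The inner sum is thus at most $32\Lambda^2\,2^{j^*}/S_{j^*}^2$, which is at most $C/\kappa_J$ by (12). Finally, $\sum_t\|\Delta_tv\|_\nu^2\le\|v\|_\nu^2$.

*Part (c).* Let $w^{(j)}$ be the part of $w$ with $j(k)=j$. Orthogonality in $k$ and the triangle inequality in $Q$ give
$$\sum_m\{E_0(w^{(j)}_m)^2\}^{1/2}\le C2^{j/2}S_j^{-1}\sum_{Q\in\mathcal D_j}\nu(Q)^{1/2}\|\mu_Q\|_1\le C2^{j/2}.\tag{14}$$
Summing over $j$ proves the first bound. The second follows from $\sum_m\|f_0w_m^{[k]}\|_\infty\le C$ for each $k$.

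*Part (d).* Let $k_j$ be the least degree with $j(k)=j$, so that $k_j+1\asymp2^j$. By Jackson's theorem on the ball (Newman and Shapiro, 1964), $\phi_m$ is uniformly within $C2^{-j}$ of a polynomial of degree below $k_j$. When $k_j=0$ we use the zero polynomial. This polynomial is orthogonal to $w_m^{(j)}$. By (14), the sum in (d) is at most $C\sum_j2^{-j}2^{j/2}\le C$. ∎

### D. Proof of Theorem 1(ii)

Since $\hat g(u)$ is bounded and $r_n\ge c/n$, we may assume that $n$ is large and discard events of probability $O(1/n)$. Put $\delta=n^{-11/24}$ and $\epsilon=n^{-1/6}$, so that $\delta^2\le\epsilon\delta=n^{-5/8}$. By (C4), Markov's inequality and a union bound, all $\bar\beta_m$ and $\hat\beta_m$ lie within $\delta$ of $\beta_m$ with probability $1-O(1/n)$.

*The pilot.* Let $h\asymp n^{-1/5}$ be the bin width. By (C1), each bin has probability at least $ch$. With probability $1-O(1/n)$, every bin holds at least $cnh$ subjects and every bin average of the errors is at most $C\{\log n/(nh)\}^{1/2}$ in absolute value. The criterion of Step II at the true $g$ is then at most
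$$\zeta=C\{\log n/(nh)\}^{1/2}+2L\delta\le Cn^{-2/5}(\log n)^{1/2}.$$

So every bin average of $\varphi=g-\tilde g$ is at most $2\zeta$ in absolute value, and every bin contains a point with $|\varphi|\le2\zeta$. Apply the mean value theorem to bins separated by one bin. Every point of $[-1,1]$ is then within $3h$ of a point with $|\varphi'|\le4\zeta/h$. As $\varphi'$ is $2L$-Lipschitz, on $[-1,1]$ we obtain
$$\|\varphi'\|_\infty\le4\zeta/h+6Lh,\qquad\|\varphi\|_\infty\le2\zeta+h\|\varphi'\|_\infty.$$
Both bounds are below $\epsilon$ for large $n$, so $\varphi\in\mathcal F$.

Let $\mathcal E$ be the event that $\varphi\in\mathcal F$ and $\max_m|\bar\beta_m-\beta_m|\le\delta$. It depends only on parts 1 and 3. We condition on those parts and work on $\mathcal E$.

*The risk is bounded by $\Psi$.* When also $\max_m|\hat\beta_m-\beta_m|\le\delta$, Taylor expansion shows that the error of (4) before truncation equals
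$$\sum_{i,m}\hat a_{im}e_{im}+\Big\{\sum_{i,m}\hat a_{im}\varphi(X_i^T\bar\beta_m)-\varphi(u)\Big\}+\sum_m(\beta_m-\hat\beta_m)^T\sum_i\hat a_{im}\tilde g'(X_i^T\bar\beta_m)X_i+\mathrm{Rem},$$
where $|\mathrm{Rem}|\le(\epsilon\delta+2L\delta^2)\|\hat a\|_1$.

Condition also on the covariates of part 4, which fixes $\hat a$. The first term has second moment at most $\Psi_1(\hat a)$. The square of the second is at most $\Psi_2(\hat a)$. Since $\hat\beta$ is independent of $\hat a$, Minkowski's inequality and (C4) bound the second moment of the third term by $C\Psi_3(\hat a)$. Finally, $\mathrm{Rem}^2\le C\Psi_4(\hat a)$.

It therefore suffices to exhibit one array $a$ with $E\Psi(a)\le Cr_n$. This array may depend on the true $f$ and the true directions.

*A comparison array.* Apply Lemma 1 with $J=J_n$, so that $K\le Cn^{1/4}$ by (7). Put $W=wf_0/f$ on the unit ball and $W=0$ elsewhere, and let $a_i=W(X_i)/n'$. Since $f\ge c_0$ on the ball and $f_0$ is bounded, Lemma 1(b) and (c) give
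$$\Gamma:=EWW^T\preceq C\kappa_J^{-1}\operatorname{diag}(\nu),\qquad\sum_m(EW_m^2)^{1/2}\le CK^{1/2},\qquad\sum_m\|W_m\|_\infty\le CK.\tag{15}$$
In particular, $E\|a\|_1^2\le CK$, so $E\Psi_4\le C/n$.

For $\Psi_1$, let $\hat\Gamma$ be the sample version of $\Gamma$. Every $\Sigma\in\mathcal V$ has $\operatorname{tr}(\Sigma\Gamma)\le C/\kappa_J$ and entries bounded by one. Hence
$$n'E\Psi_1\le\frac C{\kappa_J}+\sum_{m,m'}E|\hat\Gamma_{mm'}-\Gamma_{mm'}|\le\frac C{\kappa_J}+\frac{CK^{3/2}}{\sqrt n}\le\frac C{\kappa_J}.$$

For $\Psi_2$, replacing $\bar\beta_m$ by $\beta_m$ changes the expression inside the absolute value by at most $\epsilon\delta\|a\|_1$. After this replacement its mean is at most $CK^{-\alpha}$ in absolute value, by Lemma 1(a). To bound the fluctuation, write
$$\varphi(z)=\varphi(-1)+\int_{-1}^1\varphi'(y)1(y\le z)\,dy.$$
Let $U(y)$ be the centered sample mean of $\sum_mW_m(X_i)1(y\le X_i^T\beta_m)$. Uniformly over $\mathcal F$, the fluctuation is at most $\epsilon\{|U(-1)|+\int_{-1}^1|U(y)|\,dy\}$. By (15), $EU(y)^2\le CK/n$. Since $\epsilon^2K\le C$, we get $E\Psi_2\le C(K^{-2\alpha}+1/n)$.

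For $\Psi_3$, the coordinates of $x\mapsto\tilde g'(x^T\bar\beta_m)x$ are bounded and Lipschitz on the unit ball, with constants at most $2L$. By Lemma 1(d), the norms of the means of the inner sums add up to at most $C$. By (15), their standard deviations add up to at most $C(K/n)^{1/2}\le C$. Thus $E\Psi_3\le C/n$.

Altogether $E\Psi(a)\le C\{K^{-2\alpha}+1/(n\kappa_J)\}\le Cr_n$, by (7). ∎

### E. Proofs of Theorems 2 and 3

*Theorem 2.* Every finite $B'\subset B$ has $r_n(B')\ge r_n(B)$. Conversely, take one point of $B$ from each occupied cube of level $J_n(B)$. This grid has polynomial size by (7), and it has the same $\kappa_{J_n}$ as $B$. Theorem 1 now gives $R_n(B)\asymp r_n(B)$.

If $\inf_J\kappa_J>0$, then $r_n\asymp1/n$. If $\kappa_J\to0$, then $nr_n\to\infty$, because $nr_n\ge\min(n2^{-2\alpha J},1/\kappa_J)$ for every fixed $J$.

Condition (6) clearly implies $\inf_J\kappa_J>0$. For the converse, let $\nu_J$ attain $\kappa_J$, and pass to a subsequence that converges weakly to some $\nu$. Then $\limsup\nu_J(Q)\le\nu(\bar Q)$. Each closed cube meets at most $3^p$ cubes of its own level, and each cube meets at most $3^p$ such closures. Hence $\limsup S_j(\nu_J)\le3^pS_j(\nu)$, which gives (6).

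If $\sum_j2^j/N_j<\infty$, apply Proposition 1(i). If $B$ has positive one-dimensional Hausdorff measure, Frostman's lemma (Mattila, 1995, Theorem 8.8) supplies a probability measure on $B$ that gives mass at most $Ch$ to each ball of radius $h$. Proposition 1(ii) then applies. ∎

*Theorem 3.* Let $F(h)=P(\min_{b\in B}|X^Tb-u|\le h)$. By compactness and the hypothesis, $F(h)\to0$ as $h\to0$.

For (i), let $N$ count the subjects with some index within $h_n$ of $u$. Then $EN\le nF(h_n)$, so $N/n\to0$ in probability. Given the covariates, $T$ is Gaussian with variance $\sum_i(\sum_ma_{im})^2\ge1/N$. The claim follows.

For (ii), fix $h\le1$ and take $\phi$ as in Appendix B. Let $e_{im}=\xi_i\phi((X_i^T\beta_m-u)/h)$ with $\xi_i$ standard normal. Compare the links $0$ and $\theta\phi((\cdot-u)/h)$. The second amounts to shifting $\xi_i$ by $\theta$, and only subjects with an index within $h$ of $u$ are affected. The divergence is therefore at most $nF(h)\theta^2/2$, and the minimax risk is at least $c\min\{h^{2\alpha},1/(nF(h))\}$. Multiply by $n$, let $n\to\infty$, and then let $h\to0$. ∎

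### F. Proofs of the Corollaries

*Corollary 1.* The Lipschitz condition gives $N_j\le C\min(1+\ell2^j,M)$. If $\ell>0$, choose a unit vector $v$ such that $v^T\beta(\cdot)$ covers an interval of length $\ell$. Draw $z$ uniformly from that interval, take the least $s$ with $v^T\beta(s)=z$, and round $s$ to the nearest grid point. The law $\nu$ of the resulting direction satisfies $\nu(Q)\le C(2^{-j}/\ell+1/M)$ for $Q\in\mathcal D_j$.

Together with $S_j\ge1$, this gives $S_j^2\ge c\min(1+\ell2^j,M)$, which is trivial when $\ell=0$. Thus, with $h=2^{-J}$,
$$1/\kappa_J\asymp1/(h+\ell)+1/(Mh).$$
Minimizing $h^{2\alpha}+1/(n\kappa_J)$ gives the stated rate. ∎

*Corollary 2.* In (i), both bounds of Proposition 1(i) have order $2^{J(1-d)}$. The claim about the arc follows from Theorem 2.

The set $A_j$ is $2^{-j}$-separated and has order $j^\gamma2^j$ points, so $N_j(B^{(\gamma)})\ge cj^\gamma2^j$. For $\gamma=2$ the series $\sum_j2^j/N_j$ converges. Since $B^{(2)}$ is countable and $X$ has a density, the hypothesis of Theorem 3 also holds. This proves (iii).

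For $\gamma=0$, the image of $A_i$ meets at most $C2^{j-|i-j|}$ cubes of $\mathcal D_j$ when $i\le2j$. The images of all $A_i$ with $i>2j$ together meet at most $C$ cubes. Hence $N_j\asymp2^j$, and Proposition 1(i) gives $\kappa_J\ge c/(J+1)$.

For the reverse bound, take any $\nu$. Assign each point to the first $A_i$ whose image contains it, and let $\pi_i$ be the resulting masses. By Cauchy–Schwarz,
$$2^{-j/2}S_j(\nu)\le C2^{-j/2}+C\sum_i2^{-|i-j|/2}\pi_i^{1/2}.$$
Young's convolution inequality gives $\sum_j2^{-j}S_j(\nu)^2\le C$, so $\kappa_J\le C/(J+1)$. Therefore
$$r_n\asymp\inf_J\{2^{-2\alpha J}+(J+1)/n\}\asymp(\log n)/n.\qquad∎$$
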